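# Which Corruptions Never Help a Linear Classifier? It Depends on the Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Processing the attributes of a learning problem cannot lower its unconstrained Bayes risk, but it can lower the risk of a constrained model class. We ask whether a corruption that never helps a linear classifier with $c$ classes can help one with more classes. We first characterize the corruptions that never help. A Markov kernel, applied alongside uncorrupted features, never raises the best $c$-class accuracy if and only if each of its $(c-1)$-dimensional projections can be simulated by a random affine map. It then never helps under any other loss either. On $\mathbb R^d$ these conditions form a strict hierarchy, which ends at $c=d+1$ with the random affine maps. For every $c$, we construct a corruption of a finite attribute set that never helps with $c$ classes, yet raises the accuracy on a many-class task from nearly zero to exactly one. The dependence on $c$ also occurs for natural noise: turning each attribute vector by a fixed angle never helps if and only if $d$ is even or $c\le(d+1)/2$.

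**Keywords:** constrained Bayes risk, Markov kernel, data processing inequality, Blackwell order, multiclass linear classification.

## 1. Introduction

Blackwell [1, 2] showed that an operational comparison of experiments has a structural explanation. One experiment is at least as useful as another in every decision problem exactly when the second can be simulated from the first. The easy direction is the data processing inequality for Bayes risk [5]. The converse recovers a simulation from nothing but inequalities between risks.

### 1.1 Data Processing with Constrained Models

For a restricted model class the easy direction already fails, since processing can make information usable [16]. Iacovissi, Derr and Williamson [10] therefore fix a loss $\ell$ and a class $\mathcal H$, and study the kernels $\kappa$ satisfying the *generalized data processing inequality* (GDPI)

$$\mathrm{BR}_{\ell\circ\mathcal H}(\phi)\le \mathrm{BR}_{\ell\circ\mathcal H}(\check\kappa\phi)\qquad\text{for all joint distributions }\phi. \tag{1.1}$$

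They prove that (1.1) is equivalent to a containment of superprediction sets. Their running example shows that mixtures of affine attribute maps satisfy it for logistic regression under every loss. They do not determine which other kernels do.

Van Rooyen [13] proves a Blackwell theorem for a different kind of constraint, placed on the induced strategy. In that setting every garbling satisfies the inequality, so the question of which kernels satisfy it does not arise.

### 1.2 A GDPI Across Label Sets

The label set in (1.1) is fixed. An attribute corruption, however, makes sense for all label sets at once, and a single representation is commonly probed with many tasks. This suggests our question.

> *If a corruption never helps a linear classifier with $c$ classes, whatever the loss and the distribution, can it help one with more classes?*

One might expect not, because an argmax is decided by pairwise linear comparisons. Daniely, Sabato and Shalev-Shwartz [4] showed that such comparisons, when chosen independently of each other, are strictly more expressive than one argmax classifier. Their separation concerns the comparisons needed for a single distribution. Our hypothesis controls every linear score of the processed data, under every loss and distribution.

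Several phenomena elsewhere resemble our answer: Blackwell's comparison by $k$-decision problems [2], Choi's hierarchy of $k$-positive maps [3], the gap between stochastic and realizable monotonicity [6], and the failure of one-dimensional tests for convex order (see [8]). To our knowledge, the question has not been considered for constrained Bayes risk.

### 1.3 Contributions

(A) We prove a Blackwell-type converse for linear classifiers (Theorem 4.1). Once $c-1$ features are left uncorrupted, the GDPI for the zero-one loss alone forces a simulation, and hence the GDPI for all losses.

(B) We show that harmlessness for $c$ classes places no limit on the gain with many classes. Accuracy can rise from $\varepsilon$ to $1$ (Theorem 5.1).

(C) For kernels defined on all of $\mathbb R^d$, we show that each additional class imposes a new condition up to $d+1$ classes, and none thereafter (Corollary 4.2 and Theorem 5.3).

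(D) We solve two natural families. For isotropic noise there is a sharp threshold in the number of classes, depending on the parity of the dimension (Theorem 6.1). For $d\ge2$, bounded noise is harmless only if it is additive and independent of the attribute (Theorem 6.2).

> **Running Example 1.1 (Introduction).** We follow one corruption throughout: a vector in $\mathbb R^3$ is turned by a right angle in a uniformly random direction. It is harmless for two classes, but not for three.

## 2. Linear Classification Problems with Markov Kernels

### 2.1 Decision-theoretic Setup

Let $c\ge2$ and $\mathcal Y_c=\{0,\dots,c-1\}$. A *score vector* is a vector $u\in\mathbb R^{c-1}$, with the convention $u_0=0$. The class $\mathcal H_c$ is softmax regression, and we identify each model with its affine score map $s$. A *loss* is a measurable function $\ell\colon\mathbb R^{c-1}\times\mathcal Y_c\to[0,\infty)$. Since the softmax is injective on score vectors, this is the same as a loss on predicted probabilities.

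Write $\operatorname{top}(u)$ for the set of labels maximizing $u_y$, and $p(u)$ for the uniform distribution on that set. We call $u$ *tie-free* if $\operatorname{top}(u)$ consists of one label, denoted $y(u)$. The zero-one loss is $\ell_{01}(u,y)=1-p_y(u)$, and *accuracy* is one minus its risk.

Attributes are pairs $(x,z)\in\mathcal X\times\mathbb R^m$, where $\mathcal X\subseteq\mathbb R^d$ is a non-empty Borel set. For a distribution $\phi$ of $(X,Z,Y)$,

$$\mathrm{BR}_{\ell\circ\mathcal H_c}(\phi)=\inf_{s\text{ affine}}\mathbb E_\phi\,\ell(s(X,Z),Y).$$

A *corruption* is a Markov kernel $\tau$ from $\mathcal X$ to some $\mathbb R^{d'}$, and $\tilde x$ denotes a draw from $\tau(x,\cdot)$. The associated joint kernel $\kappa$ sends $(x,z,y)$ to $(\tilde x,z,y)$. We call the coordinates of $z$ *clean features*. As in [10], $\check\kappa$ and $\hat\kappa$ denote the actions of $\kappa$ on distributions and on functions.

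**Definition 2.1 (Harmless Corruption).** The corruption $\tau$ is *$c$-harmless* if (1.1) holds for $\ell_{01}\circ\mathcal H_c$ with every number $m\ge0$ of clean features.

**Definition 2.2 (Simulable Corruption).** The corruption $\tau$ is *$k$-simulable* if for every $W\in\mathbb R^{k\times d'}$ there is a random affine map $F\colon\mathbb R^d\to\mathbb R^k$ such that

$$W\tilde x\overset{d}{=}F(x)\qquad\text{for every }x\in\mathcal X .$$

It is *random affine* if $\tilde x\overset d=F(x)$ for all $x\in\mathcal X$, for some random affine map $F$ into $\mathbb R^{d'}$.

The law of $F$ may depend on $W$, but not on $x$. Clearly, $k$-simulability implies $k'$-simulability for $k'<k$.

### 2.2 Rigidity of the Argmax Rule

The following lemma is used both for the characterization and for the main construction.

**Lemma 2.3 (Rigidity).** For all $k\ge1$ and $\delta>0$ there is a non-empty finite set $\Psi\subset\mathbb R^k$ of tie-free vectors with the following property. If $(C,b)\in\mathbb R^{k\times k}\times\mathbb R^k$ is non-zero and

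$$y(v)\in\operatorname{top}(Cv+b)\qquad\text{for all }v\in\Psi, \tag{2.1}$$

then $\|tC-I\|<\delta$ in operator norm for some $t>0$.

*Proof.* Suppose first that (2.1) holds for all tie-free $v$. By continuity, $\operatorname{top}(v)\subseteq\operatorname{top}(Cv+b)$ for every $v$. Taking $v=0$ gives $b=0$. Taking $v=-e_j$ shows that $C$ is diagonal. Taking $v=(1,\dots,1)$ shows that its diagonal entries are equal and non-negative.

Now consider the pairs $(C,b)$ of norm one for which no $t$ as in the statement exists. They form a compact set. By the previous paragraph, this set is covered by the open sets $\{y(v)\notin\operatorname{top}(Cv+b)\}$ with $v$ tie-free. A finite subcover gives $\Psi$. ∎

## 3. A Harmless Corruption That Is Not Random Affine

The simplest possible converse to the affine example of [10] is false.

> **Running Example 3.1 (Moving Noise to the Weights).** For $x\in\mathbb R^d$, $d\ge2$, let $x^*$ be uniform among the vectors of length $|x|$ orthogonal to $x$. Let $U_1$ be a coordinate of a uniform point on the unit sphere of $\mathbb R^{d-1}$. Then
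> $$w\cdot x^*\overset d=\sqrt{|w|^2|x|^2-(w\cdot x)^2}\;U_1\overset d= w^*\cdot x. \tag{3.1}$$
> So the corruption $\tilde x=x^*$ is $1$-simulable: turning the attribute has the same effect as turning the weight vector.
>
> Suppose that it were random affine. Since $0^*=0$, we would have $x^*\overset d=Ax$ for a random matrix $A$. Almost surely, $x\cdot Ax=0$ and $|Ax|=|x|$ for all rational $x$, so $A$ would be antisymmetric and orthogonal. No such $3\times3$ matrix exists.

## 4. Characterization of the GDPI for Linear Classifiers

Moving noise to the weights turns out to be the only reason for harmlessness. Below, $\overline{\mathrm{co}}\operatorname{spr}\mathcal F$ is the uniformly closed convex hull of the bounded measurable functions dominating some member of $\mathcal F$.

**Theorem 4.1 (Harmless If and Only If Simulable).** For a corruption $\tau$ and $c\ge2$, the following are equivalent.

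- (a) $\tau$ is $c$-harmless.
- (b) Inequality (1.1) holds for $\ell_{01}\circ\mathcal H_c$ with $m=c-1$ and all finitely supported $\phi$.
- (c) $\tau$ is $(c-1)$-simulable.
- (d) Inequality (1.1) holds for $\ell\circ\mathcal H_c$ for every loss $\ell$ and every $m$.
- (e) $\overline{\mathrm{co}}\operatorname{spr}\hat\kappa(\ell_{01}\circ\mathcal H_c)\subseteq\overline{\mathrm{co}}\operatorname{spr}(\ell_{01}\circ\mathcal H_c)$ for every $m$.

*Proof.* The implications (d)⇒(a)⇒(b) are trivial, and (e)⇒(a) follows by integration. The main step, (b)⇒(c), is proved in Appendix A.

Assume (c). Take a score $W\tilde x+Vz+b$ for the corrupted problem, and let $F$ simulate $W\tilde x$. For all $(x,z,y)$,

$$\mathbb E\,\ell(W\tilde x+Vz+b,y)=\mathbb E_F\,\ell(F(x)+Vz+b,y). \tag{4.1}$$

By Tonelli's theorem, the corrupted risk is an average of clean risks of members of $\mathcal H_c$. This proves (d).

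For (e), fix a set of labels $T$. The maps $F$ with $\operatorname{top}(F(x)+Vz+b)=T$ form an intersection of at most $2c$ half-spaces in a finite-dimensional space. Such intersections form a VC class, over which empirical frequencies converge uniformly [14]. Hence, for $\ell_{01}$, the function (4.1) is a uniform limit of finite averages of members of $\ell_{01}\circ\mathcal H_c$. This proves (e). ∎

**Corollary 4.2 (Converse for Many Classes).** For $c\ge d'+1$, a corruption into $\mathbb R^{d'}$ is $c$-harmless if and only if it is random affine.

*Proof.* In Definition 2.2, take $W$ to be the identity, padded with zero rows. Conversely, a random affine corruption is $k$-simulable for every $k$. ∎

**Remark 4.3.** The clean features in (b) cannot be dropped. The map $x\mapsto x^3$ on $\mathbb R$ preserves thresholds, so it never improves binary accuracy when $m=0$. It is deterministic and not affine, so it is not $1$-simulable.

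## 5. Dependence on the Number of Classes

### 5.1 From Nearly Zero to Perfect Accuracy

**Theorem 5.1 (Maximal Gain, Proof in Appendix B).** Let $c\ge2$.

1. There are a $c$-harmless corruption on a finite set $\mathcal X$ and a distribution $\phi$ with $c+1$ labels such that
$$\mathrm{BR}_{\ell_{01}\circ\mathcal H_{c+1}}(\phi)>0=\mathrm{BR}_{\ell_{01}\circ\mathcal H_{c+1}}(\check\kappa\phi).$$
2. For every $\varepsilon>0$ there are a $c$-harmless corruption on a finite set $\mathcal X$, an integer $c'$ and a distribution $\phi$ with $c'$ labels such that
$$\mathrm{BR}_{\ell_{01}\circ\mathcal H_{c'}}(\phi)\ge1-\varepsilon,\qquad \mathrm{BR}_{\ell_{01}\circ\mathcal H_{c'}}(\check\kappa\phi)=0.$$

Neither distribution uses clean features.

The corruption in part 1 is a deterministic feature map multiplied by a positive, heavy-tailed random scalar. The scalar does not affect the argmax, but it conceals the nonlinearity from every lower-dimensional projection. Part 2 takes products.

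One can also arrange, as in [10], that the kernel maps an attribute space to itself. Embed the inputs as $(x,0,0)$ and the outputs as $(0,u,1)$, and let the kernel fix the outputs. Affine maps on the two pieces can be chosen independently, so simulability is preserved.

**Remark 5.2.** The number $c'$ must grow as $\varepsilon\to0$. If a $c'$-class model has corrupted accuracy $a$, then some $c$ labels account for at least $ac/c'$ of it. Apply $c$-harmlessness to $\phi$ conditioned on these labels, and give the other labels scores that are never maximal. This yields clean accuracy at least $ac/c'$.

### 5.2 A Strict Hierarchy in Every Dimension

The dimension in Theorem 5.1 is large, and the kernel is defined only on a subset. We now fix $d$ and write $\mathcal K_c$ for the set of $c$-harmless kernels from all of $\mathbb R^d$ to $\mathbb R^d$. Let $\ell^\circ(u,y)$ be the loss equal to $0$ if $y=\mathbf 1\{\cos|u|^2>0\}$, and to $1$ otherwise.

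**Theorem 5.3 (Strict Hierarchy, Proof in Appendix C).** For every $d\geq2$,

$$\mathcal K_2\supsetneq\mathcal K_3\supsetneq\dots\supsetneq\mathcal K_{d+1}=\mathcal K_{d+2}=\dots=\{\text{random affine kernels}\}.$$

Moreover, for $2\le c\le d$ and $0<\varepsilon<1/4$, there are $\tau\in\mathcal K_c$ and a finitely supported $\phi$, using only the labels $0$ and $1$, such that

$$\mathrm{BR}_{\ell^\circ\circ\mathcal H_{c+1}}(\phi)\ge\tfrac12-\varepsilon,\qquad \mathrm{BR}_{\ell^\circ\circ\mathcal H_{c+1}}(\check\kappa\phi)\le\varepsilon .$$

The loss $\ell^\circ$ is only a convenient witness. By Theorem 4.1, the same kernel also raises ordinary $(c+1)$-class accuracy on some finite data set with clean features.

## 6. Two Natural Families of Corruptions

### 6.1 Isotropic Corruption

Call a kernel on $\mathbb R^d$ *isotropic* if it commutes with orthogonal maps and positive scalings. The basic example is the *turn by $\theta$*, given by $\tilde x=\cos\theta\,x+\sin\theta\,x^*$.

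**Theorem 6.1 (Parity and a Threshold, Proof in Appendix D).** Let $d\ge2$, $c\ge2$ and $0<\theta<\pi$. The following are equivalent.

1. The turn by $\theta$ is $c$-harmless.
2. Every isotropic kernel on $\mathbb R^d$ is $c$-harmless.
3. $d$ is even, or $c\le(d+1)/2$.

> **Running Example 6.1 (The Third Class).** In $\mathbb R^3$, a random turn never helps logistic regression. It does raise the accuracy of some three-class problem with two clean features, however small the angle. In $\mathbb R^{101}$ it is harmless for $51$ classes and not for $52$. In $\mathbb R^{100}$ it is harmless for any number of classes.

### 6.2 Bounded Corruption

Call a kernel on $\mathbb R^d$ *tight* if the displacements $\tilde x-x$, $x\in\mathbb R^d$, form a tight family. This covers bounded noise, and noise with uniformly bounded second moments. Here neither clean features nor the number of classes matter.

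**Theorem 6.2 (Only Additive Noise, Proof in Appendix E).** Let $d\ge2$ and $c\ge2$, and let $\tau$ be tight. Then (1.1) holds for $\ell_{01}\circ\mathcal H_c$ with $m=0$ if and only if the law of $\tilde x-x$ does not depend on $x$. Otherwise it fails for a distribution on four collinear points.

## 7. Conclusions and Explanations

We asked whether the GDPI for linear classifiers carries over to larger label sets. For corruptions into $\mathbb R^d$, this is guaranteed from $d+1$ classes on, and from no smaller number.

| Corruption | $c$-harmless exactly when | Reference |
|---|---|---|
| Arbitrary | it is $(c-1)$-simulable | Theorem 4.1 |
| Into $\mathbb R^{d}$, with $c>d$ | it is random affine | Corollary 4.2 |
| Turn by $\theta\in(0,\pi)$ | $d$ is even or $c\le(d+1)/2$ | Theorem 6.1 |
| Tight, $d\ge2$ | it adds independent noise | Theorem 6.2 |

- *Binary probes cannot certify that a representation is useless.* A randomized representation can fail to improve every binary linear task, and still make a many-class task perfectly separable.
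- *One loss suffices.* With $c-1$ clean features, any gain under any loss implies a gain in accuracy on some finite data set.
- *What remains open.* We do not know whether Theorem 5.1(2) holds for kernels defined on a whole Euclidean space. Our value of $c'$ comes from the density Hales–Jewett theorem and is far above the lower bound $c/\varepsilon$. We have also not characterized the zero-one GDPI for general kernels with fewer than $c-1$ clean features.

## Appendix A. Proof of Theorem 4.1, (b)⇒(c)

Step 1 is a finite form of the duality in [10]. The clean features then play the role of the special regressors of discrete choice theory [11].

Let $k=c-1$ and fix $W\in\mathbb R^{k\times d'}$. Put $U_x=W\tilde x$ and $q(x,z)=\mathbb E\,p(U_x+z)$ for $z\in\mathbb R^k$. Fix an affine basis $E_0\subseteq\mathcal X$ of the affine hull of $\mathcal X$, and a point $x_0\in E_0$. We identify affine maps on this hull with their values on $E_0$.

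**Step 1: a mixture of classifiers.** Let $D\subset\mathcal X\times\mathbb R^k$ be finite, and let $\phi$ be a distribution on $D\times\mathcal Y_c$. Applying (b) to the score $W\tilde x+z$ gives

$$\sum\phi(x,z,y)\,q_y(x,z)\le\max_s\sum\phi(x,z,y)\,p_y(s(x,z)).$$

Only finitely many functions $p\circ s$ occur on $D$. The minimax theorem therefore gives a finitely supported random score $s$ with $\mathbb E\,p_y(s(x,z))\ge q_y(x,z)$ on $D\times\mathcal Y_c$. Both sides sum to one over $y$, so

$$\mathbb E\,p(s(x,z))=q(x,z)\qquad\text{on }D. \tag{A.1}$$

**Step 2: fixing the weights of the clean features.** Let $E$ be finite with $E_0\subseteq E\subseteq\mathcal X$, and let the finite sets $Q_N$ increase to $\mathbb Q^k$. Given $N$, take $\Psi$ from Lemma 2.3 with $\delta=1/N$. Since each $v\in\Psi$ is tie-free, for large $R$ we have

$$q_{y(v)}(x_0,Rv)\ge1-\frac1{2N|\Psi|}\qquad\text{for all }v\in\Psi .$$

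Apply Step 1 to $D=(E\times Q_N)\cup(\{x_0\}\times R\Psi)$, and write $s(x,z)=C_Nz+F_N(x)$.

If $\operatorname{top}(u)\ne\{y\}$, then $p_y(u)\le1/2$. Hence, with probability at least $1-1/N$, we have $\operatorname{top}(s(x_0,Rv))=\{y(v)\}$ for all $v\in\Psi$. On this event the pair $(C_N,F_N(x_0)/R)$ is non-zero and satisfies (2.1). Multiplying each realization of $s$ by a positive number preserves (A.1). By Lemma 2.3, we may therefore assume that $C_N\to I$ in probability.

**Step 3: identifying the laws.** With inequalities between vectors read coordinatewise, $\mathbf 1\{u<0\}\le p_0(u)\le\mathbf 1\{u\le0\}$. Let $x\in E$ and $t\in\mathbb R^k$, and take rational vectors $t'<t<t''$. Equation (A.1) at $z=-t''$ and at $z=-t'$ gives, as $N\to\infty$,

$$\begin{aligned}\Pr(F_N(x)\le t)&\le\Pr(F_N(x)<C_Nt'')+o(1)\le\Pr(U_x\le t'')+o(1),\\ \Pr(F_N(x)\le t)&\ge\Pr(F_N(x)\le C_Nt')-o(1)\ge\Pr(U_x<t')-o(1).\end{aligned}$$

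Letting $t',t''\to t$ shows that $F_N(x)$ converges in law to $U_x$. Since $E_0\subseteq E$, the sequence $(F_N)$ is tight. Any weak limit point $F$ satisfies $F(x)\overset d=U_x$ for all $x\in E$.

**Step 4: all attributes.** The laws of affine maps with this property for a given $E$ form a non-empty, closed and tight set, which is therefore weakly compact. As $E$ varies, these sets have the finite intersection property. A law in their intersection simulates $W\tilde x$ on all of $\mathcal X$. Extend the maps to $\mathbb R^d$ by orthogonal projection onto the affine hull. ∎

## Appendix B. Proof of Theorem 5.1

### B.1 A Relation That Holds in Every Projection

Apply Lemma 2.3 in $\mathbb R^c$, whose label set is $\mathcal Y_{c+1}$, with $\delta=1$. Enlarge $\Psi$ so that every label occurs equally often as $y(v)$. Let $\mathcal I$ be the set of pairs $i=(v,y')$ with $v\in\Psi$ and $y'\ne y(v)$. For such a pair put

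$$v_i=v,\qquad y_i=y(v),\qquad g_i=e_{y_i}-e_{y'}\in\mathbb R^c,$$

where $e_0=0$. Then $g_i\cdot u=u_{y_i}-u_{y'}$, and $\sum_ig_i=0$.

**Lemma B.1.** There is $\Lambda>1$ such that for every $W\in\mathbb R^{(c-1)\times c}$ there are $\lambda_i\in[1,\Lambda]$ with $\sum_i\lambda_i\,g_i(Wv_i)^\top=0$.

*Proof.* Every $W$ is a square matrix times a matrix with orthonormal rows, so we may assume that $W$ has orthonormal rows. Put $T_i=g_i(Wv_i)^\top$.

Suppose that a non-zero $M\in\mathbb R^{c\times(c-1)}$ satisfies $\langle M,T_i\rangle=g_i\cdot MWv_i\ge0$ for all $i$. Then $(MW,0)$ is non-zero and satisfies (2.1), so $MW$ is invertible. This is impossible, since its rank is at most $c-1$.

By compactness there is $\rho>0$ such that $\min_i\langle M,T_i\rangle\le-\rho$ for all such $W$ and all $M$ of unit Frobenius norm. Hence the convex hull of the $T_i$ contains the ball of radius $\rho$ about $0$. We can thus write $-\sum_iT_i=\sum_i\mu_iT_i$ with $0\le\mu_i\le\|\sum_iT_i\|_F/\rho$, which is bounded uniformly in $W$. Take $\lambda_i=1+\mu_i$. ∎

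### B.2 The Data

Let $J=\mathcal I\times\{1,2\}$, and let $j=(i,a)$ inherit $v_j,y_j,g_j$ from $i$. We use the Gale dual of the $g_j$. That is, put

$$L=\Big\{\beta\in\mathbb R^J:\sum_j\beta_jg_j=0\Big\},$$

and let $x_j$ be the orthogonal projection onto $L$ of the $j$-th standard basis vector. Then $\beta\cdot x_j=\beta_j$ for $\beta\in L$, and consequently $\sum_jg_jx_j^\top=0$. We need three facts.

*The points are distinct.* Every vector of $L^\perp$ has the form $(g_j\cdot u)_j$, so it takes each of its values an even number of times. A difference of two distinct basis vectors does not.

*No score separates the labelled points $(x_j,y_j)$.* Every affine map $s$ into $\mathbb R^c$ satisfies $\sum_jg_j\cdot s(x_j)=0$. If $\operatorname{top}(s(x_j))=\{y_j\}$ for all $j$, every term of this sum would be positive.

*Interpolation.* Suppose that vectors $u_j$ satisfy $\sum_jg_ju_j^\top=0$. Then the matrix $A$ with columns $u_j$ has its rows in $L$, so $Ax_j=u_j$ for all $j$.

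### B.3 The Corruption

We use the freedom that sums of dependent variables have when their means are infinite (compare [12]). Choose $0<\alpha<1$ with $2^{1/\alpha}\ge2\Lambda$. Let $S>0$ be the stable variable with $\mathbb Ee^{-tS}=e^{-t^\alpha}$, and define

$$\tilde x_j=S\,v_j .$$

Let $S_0,S_1,S_2$ be independent copies of $S$, and let $t\in[0,1]$. Put $\zeta_a=t^{1/\alpha}S_0+(1-t)^{1/\alpha}S_a$ for $a=1,2$. Laplace transforms give

$$\zeta_1\overset d=\zeta_2\overset d=S,\qquad \zeta_1+\zeta_2\overset d=\big(2^\alpha t+2(1-t)\big)^{1/\alpha}S .$$

The factor ranges over $[2,2^{1/\alpha}]$. So for every $\lambda\in[1,\Lambda]$ there is a coupling of two copies of $S$ whose sum has the law of $2\lambda S$.

Given $W$, take the $\lambda_i$ of Lemma B.1 and draw a single $S$. For each $i$, draw $(\zeta_{(i,1)},\zeta_{(i,2)})$ from the coupling for $\lambda_i$, conditioned on its sum being $2\lambda_iS$. Each $\zeta_j$ then has the law of $S$, and the vectors $u_j=\zeta_jWv_j$ satisfy

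$$\sum_jg_ju_j^\top=2S\sum_i\lambda_i\,g_i(Wv_i)^\top=0\qquad\text{almost surely}.$$

Interpolation gives a random matrix $A$ with $Ax_j=u_j\overset d=W\tilde x_j$ for all $j$. The corruption is therefore $(c-1)$-simulable, and so $c$-harmless.

Let $\phi$ be uniform on the pairs $(x_j,y_j)$. Since no score separates them, the clean Bayes risk is at least $1/(2|J|)$. After corruption the identity score is always correct, because $\operatorname{top}(Sv_j)=\{y_j\}$. This proves part 1.

### B.4 Amplification

We adapt Verbitsky's argument for parallel repetition [15]. A *combinatorial line* in $J^N$ is obtained by fixing the coordinates outside a non-empty set, and letting those inside take a common value $j\in J$. The density Hales–Jewett theorem [7] states that, for $N$ large in terms of $|J|$ and $\varepsilon$, every subset of $J^N$ of density at least $\varepsilon$ contains such a line.

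For $\mathbf j$ uniform on $J^N$, take the attribute $(x_{j_1},\dots,x_{j_N})$ and the label $(y_{j_1},\dots,y_{j_N})$. Thus $c'=(c+1)^N$. Corrupt the $N$ blocks independently. A $(c-1)$-dimensional linear image of the output is a sum of independent linear images of the blocks. It is simulated by a sum of independent random affine maps, so the product corruption is $c$-harmless.

On corrupted blocks $u^1,\dots,u^N$, give the label $(y^1,\dots,y^N)$ the score $\sum_l u^l_{y^l}$. This linear classifier is always correct.

Suppose that some clean classifier had accuracy at least $\varepsilon$. Add small i.i.d. continuously distributed intercepts to all its scores, and renormalize the score of the zero label. This breaks ties uniformly and preserves the expected accuracy. We may therefore assume that the classifier has no ties on the data.

Its set of correctly classified indices then contains a combinatorial line. Along this line, the attribute is an affine function of $x_j$ and the label is an injective function of $y_j$. Keeping only the scores of these $c+1$ labels gives a score that separates the points $(x_j,y_j)$. This contradicts Section B.2 and proves part 2. ∎

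## Appendix C. Proof of Theorem 5.3

By Theorem 4.1 and Corollary 4.2, it suffices to prove the second assertion.

**The distribution.** We use the points $je_1$ for $j=1,\dots,n$. For an affine score $s$ into $\mathbb R^c$, the value $|s(je_1)|^2$ is a quadratic polynomial in $j$. Its cosine is unchanged if the three coefficients are reduced to $[0,2\pi)$. The $n$ predictions are then determined by the position of the coefficient vector relative to at most $6n^3$ planes in $\mathbb R^3$. Hence there are $O(n^9)$ prediction patterns.

For uniformly random binary labels, Hoeffding's inequality bounds the probability that some pattern has error below $1/2-\varepsilon$ by $O(n^9)e^{-2\varepsilon^2n}$. Fix a large $n$ and labels $y_1,\dots,y_n$ for which no pattern does. Let $\phi$ be uniform on the pairs $(je_1,y_j)$.

**An oscillation estimate.** Put $\eta=\varepsilon/2$. Choose real $2\pi$-periodic trigonometric polynomials $f_0,f_1$ with mean zero such that

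$$1+f_y\ge\eta,\qquad \frac1{2\pi}\int_0^{2\pi}\mathbf 1\big\{\mathbf 1\{\cos\vartheta>0\}\ne y\big\}\,(1+f_y(\vartheta))\,d\vartheta\le\frac\varepsilon2 . \tag{C.1}$$

For example, take $1+f_y=\eta+(1-\eta)K_y$, where $K_y$ is a Fejér kernel of high degree centred at $(1-y)\pi$. Let $M$ bound the sum of the absolute Fourier coefficients of each $f_y$.

A Gaussian variable $\zeta$ with variance $\sigma^2$ and any mean satisfies $|\mathbb Ee^{i\omega\zeta^2}|\le(1+4\omega^2\sigma^4)^{-1/4}$. Hence

$$|\mathbb Ef_y(\lambda(\zeta^2+a))|\le\frac{M}{\sigma\sqrt\lambda}\qquad(a\in\mathbb R,\ \lambda>0). \tag{C.2}$$

**A signed mixture of affine maps.** Let $A,B$ be independent standard Gaussian vectors in $\mathbb R^c$, and put $G_t=tA+B$. Define

$$H=1+\sum_{j=1}^nf_{y_j}(\lambda|G_j|^2),\qquad \rho=\frac{n(2n+3)M}{\sqrt\lambda},$$

with $\lambda$ so large that $\rho<\eta$. By (C.2), $|\mathbb EH-1|\le\rho$. Let $\nu$ be the signed measure with density $H/\mathbb EH$ with respect to the law of $(A,B)$. It has total mass one, and two kinds of its images are non-negative.

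*The image under $G_t$.* Given $G_t$, the vector $G_j$ is Gaussian with covariance $\sigma^2I$, where $\sigma=|t-j|/\sqrt{1+t^2}$. If $|t-j|\ge1/2$, then

$$\sqrt{1+t^2}\le1+n+|t-j|\le(2n+3)|t-j| .$$

By (C.2), all such indices $j$ together contribute at most $\rho$ in absolute value to $\mathbb E[H\mid G_t]$. At most one index remains, and it contributes at least $\eta-1$. Thus $\mathbb E[H\mid G_t]\geq\eta-\rho>0$, and the image $\mu_t$ of $\nu$ under $G_t$ is a probability measure. It depends measurably on $t$ by Fubini's theorem.

*The image under $(WA,WB)$, for $W\in\mathbb R^{(c-1)\times c}$.* Choose a unit vector $v\in\ker W$. Conditionally on the components of $A$ and $B$ orthogonal to $v$, each $v\cdot G_j$ is Gaussian with variance at least one. By (C.2), $\mathbb E[H\mid WA,WB]\ge1-\rho$. So this image $\nu_W$ is also a probability measure.

**The corruption.** Let $\tau(x,\cdot)=\mu_{x_1}$, placed on the first $c$ coordinates of $\mathbb R^d$. Only the first $c$ columns of a projection matter, and we denote them by $W$. The law of $W\tilde x$ is the image of $\nu_W$ under $(a,b)\mapsto x_1a+b$. Hence $\tau$ is $(c-1)$-simulable, and $\tau\in\mathcal K_c$.

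At $t=j$, the density of $\mu_j$ with respect to the law of $G_j$ is at most

$$\frac{1+f_{y_j}(\lambda|u|^2)+\rho}{1-\rho}.$$

Use the score $\sqrt\lambda\,u$ on the corrupted data, and let $\lambda\to\infty$. Then $\rho\to0$. Since $|G_j|^2$ has a density, the expectation of any bounded measurable periodic function of $\lambda|G_j|^2$ converges to its average over a period (Fejér's lemma). By (C.1), the risk is at most $\varepsilon$ for large $\lambda$. ∎

## Appendix D. Proof of Theorem 6.1

**Reduction to the right angle.** An isotropic kernel fixes $0$, and its law at $e_1$ is invariant under the orthogonal maps fixing $e_1$. It therefore has the form $\tilde x=Rx+R'x^*$, where $(R,R')$ is independent of $x^*$ and its law does not depend on $x$.

If $F$ simulates $Wx^*$, then $RWx+R'F(x)$ simulates $W\tilde x$. If $F$ simulates the corresponding projection of the turn by $\theta$, then $(F(x)-\cos\theta\,Wx)/\sin\theta$ simulates $Wx^*$. By Theorem 4.1, it remains to show that $x\mapsto x^*$ is $k$-simulable if and only if $d$ is even or $2k<d$.

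**Even dimension.** Fix an antisymmetric orthogonal matrix $J_0$, and let $O$ be Haar distributed on the orthogonal group. The vector $OJ_0O^\top x$ is orthogonal to $x$ and has length $|x|$. Its law is invariant under the orthogonal maps fixing $x$, so it is the law of $x^*$.

**A dual formulation.** Let $k<d$, and let $P$ be the projection onto the first $k$ coordinates. Every $k\times d$ matrix has the form $MPO$ with $O$ orthogonal. By equivariance, it suffices to consider $W=P$. Since $0^*=0$, a simulating map must be linear, say $x\mapsto Bx$.

By (3.1) and two applications of the Cramér–Wold theorem, $Bx\overset d=Px^*$ for all $x$ if and only if $B^\top\xi\overset d=(P^\top\xi)^*$ for all $\xi\in\mathbb R^k$. Split $B^\top$ into a $k\times k$ block $A$ and a $(d-k)\times k$ block $T$. The condition becomes:

$$(A\xi,T\xi)\text{ is uniform on the unit sphere of }(\xi,0)^\perp,\text{ for each unit }\xi\in\mathbb R^k. \tag{D.1}$$

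We use the standard fact that $j<n$ coordinates of a uniform point on the unit sphere of $\mathbb R^n$ have density proportional to $(1-|u|^2)^{(n-j-2)/2}$.

**Existence for $2k<d$.** Let $A$ be a random real antisymmetric matrix with density proportional to

$$\det(I+iA)^{(d-2k)/2}\qquad\text{on }\{I+iA\succ0\}=\{\|A\|<1\}.$$

For $k=1$ this means $A=0$. Put $T=V(I+A^2)^{1/2}$, where $V$ is an independent, uniformly distributed $(d-k)\times k$ matrix with orthonormal columns.

For orthogonal $O$, the pairs $(OAO^\top,TO^\top)$ and $(A,T)$ have the same law. So it suffices to check (D.1) at $\xi=e_1$. Write

$$A=\begin{pmatrix}0&-u^\top\\u&A'\end{pmatrix}.$$

Then $Ae_1=(0,u)$. Given $A$, the vector $Te_1$ is uniform on the sphere of radius $\sqrt{1-|u|^2}$ in $\mathbb R^{d-k}$. This settles $k=1$. For $k\ge2$, it remains to show that $u$ has density proportional to $(1-|u|^2)^{(d-k-2)/2}$.

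We integrate out $A'$ by the method of Hua [9]. The Schur complement of the first entry of $I+iA$ is $I-uu^\top+iA'$. For $|u|<1$, substitute $A'=DA''D$ with $D=(I-uu^\top)^{1/2}$. The domain becomes $\{I+iA''\succ0\}$, and

$$\det(I+iA)=(1-|u|^2)\det(I+iA'').$$

On antisymmetric matrices of order $k-1$, this substitution has Jacobian $(\det D)^{k-2}=(1-|u|^2)^{(k-2)/2}$. The total exponent of $1-|u|^2$ is $(d-2k)/2+(k-2)/2=(d-k-2)/2$, as required.

**Non-existence for odd $d$ and $2k>d$.** By monotonicity, it suffices to treat $k=(d+1)/2$. Then $k\ge2$, and $T$ has $k-1$ rows. Suppose that (D.1) holds. Applying it to all rational directions shows that, almost surely, $A$ is antisymmetric and $T^\top T=I+A^2$. In particular, $\|T\|\le1$.

The kernel of $T$ is non-zero and equals $\ker(I+A^2)$. This subspace is invariant under $A$, and $A^2=-I$ on it, so its dimension is even. Hence $T$ has rank at most $k-2$.

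Now let $\xi$ be an independent uniform unit vector. Given $T$, the norm $|T\xi|$ is at most the norm of the projection of $\xi$ onto a subspace of dimension $k-2$. Therefore $\Pr(|T\xi|\le t)\ge a\,t^{k-2}$ for small $t$, with a constant $a>0$.

By (D.1), however, $T\xi$ consists of $k-1$ coordinates of a uniform point on the unit sphere of $\mathbb R^{2k-2}$. Its density is bounded near zero, so $\Pr(|T\xi|\le t)=O(t^{k-1})$. Letting $t\to0$ gives a contradiction. ∎

## Appendix E. Proof of Theorem 6.2

Additive independent noise is random affine, and hence harmless. For the converse, assume that (1.1) holds for all distributions on four collinear points with labels in $\{0,1\}$. We may take $c=2$. Indeed, deleting the other scores cannot reduce accuracy, and setting them to $-1$ makes them irrelevant.

**Stochastic monotonicity.** Suppose that $w\cdot x<w\cdot x'$. For $b\in\mathbb R$, put $g(x)=\mathbb E\,p_1(w\cdot\tilde x-b)$. Give the four points

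$$x_-=x-R(x'-x),\qquad x,\qquad x',\qquad x_+=x'+R(x'-x)$$

equal masses and the labels $0,1,0,1$. An affine score is monotone along a line, so the clean accuracy is at most $3/4$.

By tightness, $g(x_-)\to0$ and $g(x_+)\to1$ as $R\to\infty$. The corrupted accuracy of the score $w\cdot\tilde x-b$ therefore tends to $(3+g(x)-g(x'))/4$. Hence $g(x)\le g(x')$ for every $b$. It follows that $w\cdot\tilde x$ is stochastically smaller than $w\cdot\tilde x'$.

**Independence of the attribute.** Let $N_x=\tilde x-x$. Fix a non-decreasing $1$-Lipschitz function $f\colon\mathbb R\to[0,1]$, and put $G(x,w)=\mathbb Ef(w\cdot N_x)$. The previous step gives

$$G(x,w)\le G(x',w)+\eta\qquad\text{whenever }w\cdot(x'-x)=\eta>0 .$$

Tightness also gives $\omega:=\sup_x|G(x,w)-G(x,w')|\to0$ as $w'\to w$.

Now let $x,x'$ be arbitrary and $w\ne0$. Since $d\ge2$, we can choose $w'$ close to $w$ and not parallel to it. For each $\eta>0$ there is then a point $x''$ with $w\cdot(x''-x)=\eta=w'\cdot(x'-x'')$. Thus

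$$G(x,w)\le G(x'',w')+\eta+\omega\le G(x',w)+2\eta+2\omega .$$

Let $\eta\to0$ and $w'\to w$, and then exchange $x$ and $x'$. This gives $G(x,w)=G(x',w)$ for all $f$ and $w$. By the Cramér–Wold theorem, $N_x\overset d=N_{x'}$. ∎
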